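# Item Quality Control under Exposure-Driven Leakage: Adversarial Model, Safe Test Assembly, and Sharp Replacement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A standardized test reuses its items, and any use may cause an item to leak. Existing methods limit the proportion of leaked items under a Bayesian model of leakage. We study how many items are needed when no such model is trusted. We assume that the monitoring statistics are normal with post-change means in a known interval $[\mu,\bar\mu]$, $\mu>0$, that an item can leak only within a known delay of being used, and that forms can be assembled at random from old and fresh items. Leakage is otherwise adversarial. A procedure is *safe* if, with probability at least $1-\delta$, the exposure-weighted proportion of leaked items is at most $\alpha$ at all times.

We construct a single safe procedure with three properties, the first two holding with probability at least $1-\delta$ and up to a prescribed factor $1+\eta$. (1) Over $T$ administrations with $L$ leaks, it uses at most $L/\kappa+O(\log T)$ items, where $\kappa$ is determined by the run lengths of the CUSUM rule. (2) If nothing leaks and the statistics are independent, it uses at most $2(1-\alpha)(\alpha\mu^2)^{-1}\log T+O(1)$ items. (3) If items are independent and leak at a common unknown geometric rate, it attains the long-run replacement rate of an oracle that knows the model and controls only the expected proportion. No safe procedure can improve the leading constant in (1) or (2).

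## 1 Introduction

Test items are expensive to write, so a testing program uses each of them many times. Each use exposes the item, and a leaked item no longer measures ability. The program therefore has to decide continually which items to use again and which to replace, from noisy statistics that are observed only by exposing the items once more.

Chen, Lee and Li (2020) formulated this task as a multi-stream change point problem in which an item's clock advances only when the item is administered. Their rule controls the posterior expected proportion of leaked items among those not flagged. Its implementation assumes independent geometric change points, with rates that are known or bounded by a known number. They pointed out that real leaks are likely to be correlated and that the parameters are unknown. They left open how to control the risk in the first case and how to learn the model online in the second.

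We address both issues by treating test assembly as part of the statistical procedure. If leakage is caused by exposure, a large set of items sampled at random can deteriorate only slowly, whatever the joint law of the change points. Its contamination can then be tracked, and the forms can be diluted with fresh items whenever necessary. The difficult question is what this protection costs. We answer it to first order, for normal statistics and a bounded delay between exposure and leakage.

First, we find the worst-case number of items consumed per leak. It equals $1/\kappa$, where $\kappa$ is the value of a one-dimensional minimization over CUSUM rules. Unless the signal is weak or $\alpha$ is large,
$$\kappa=\alpha\left(\sqrt{1-\alpha v}+\sqrt{(1-\alpha)v}\right)^2,$$
where $v$ is the total variation distance between $N(0,1)$ and $N(\mu,1)$. Second, if nothing leaks and the statistics are independent, logarithmically many items are necessary and sufficient, and we find the constant. Third, under the independent geometric model with a common rate, safety against every other kind of leakage and ignorance of the parameters together cost nothing to first order. One procedure has all three properties.

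The closest work is on compound sequential detection. Chen and Li (2023) and Lu, Chen and Li (2022) prove optimality results under a known Bayesian model for a fixed collection of streams. Lee, Chen and Li (2025) and Dandapanthula and Ramdas (2025) need no prior and allow dependence. However, they control errors among the flagged streams, which does not bound the contamination of the streams left in service. Halme and Koivunen (2026) review the area. In educational testing, Veerkamp and Glas (2000) monitor individual items by CUSUM charts, and randomized item selection is a standard means of exposure control (Sympson and Hetter, 1985).

Our criterion resembles the limits on outgoing quality that sampling inspection provides without a model of the production process (Wald and Wolfowitz, 1945; Lieberman, 1953). In our problem, however, inspection is noisy, is itself a use of the item, and may spoil the item. The constant $\kappa$ builds on the theory of the CUSUM rule (Page, 1954; Lorden, 1971). In particular, our lower bound uses the least favorable change mechanism of Ritov (1990) and an optimal stopping property due to Moustakides (1986). The logarithmic lower bound is a change-of-measure argument in the manner of Lai and Robbins (1985), and the learning step uses forced sampling as in Robbins (1952).

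Section 2 gives the model and the main results. Section 3 constructs the procedure, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Quality Control under Adversarial Leakage

### 2.1 General Framework

There is an unlimited supply of items $k=1,2,\ldots$. An item is *fresh* until it is first administered. Item $k$ has a change point $\tau_k$, and $\theta_{kt}=1_{\{\tau_k<t\}}$ indicates that it is post-change at time $t$. The form length $m\ge1$, the delay $\Delta\in\{0,1,\ldots\}$ and the bounds $0<\mu\le\bar\mu<\infty$ are known. Administration $t=1,2,\ldots$ has three parts.

1. The procedure chooses a distribution over sets of $m$ items, using past forms, past statistics and its own random numbers. The form $S_t^*$ is drawn from this distribution. We write $\pi_{kt}$ for the inclusion probability of item $k$.
2. The statistics $X_{kt}=\mu_{kt}+Z_{kt}$, $k\in S_t^*$, are observed. Here $\mu_{kt}=0$ if $\theta_{kt}=0$, and $\mu_{kt}\in[\mu,\bar\mu]$ otherwise. Each $Z_{kt}$ is standard normal given the past, the form and the means. The joint distribution of the noise within a form is unrestricted.
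3. Any set of pre-change items administered at one of the times $t-\Delta,\ldots,t$ may change. These items have $\tau_k=t$.

An *environment* is any rule for choosing the means, the joint law of the noise and the changes. It may be randomized and may know the procedure and the whole past. It does not know the procedure's future random numbers. For example, entire forms may leak together, or leaks may be timed to evade the monitoring. In the *null environment*, nothing changes and all the noise variables are independent.

We measure quality by
$$R_t=\frac1m\sum_k\pi_{kt}\theta_{kt}. \tag{1}$$
If the form is drawn uniformly from a pool, $R_t$ is the actual proportion of post-change items in that pool when it is used. For $\alpha,\delta\in(0,1)$, a procedure is *$(\alpha,\delta)$-safe* if
$$P(R_t\le\alpha\text{ for all }t\ge1)\ge1-\delta\quad\text{in every environment}.$$
The cost up to time $T$ is $N_T=|\bigcup_{t\le T}S_t^*|$. The number of leaks is $L_T=|\{k:\tau_k\le T\}|$.

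**Remark 1 (The delay assumption).** Some restriction on the timing of leaks is necessary. Suppose that a used item could change at any time. For each $t$, one environment would stay quiet and then change every used item just before time $t$. Safety would force the expected share of reused items in form $t$ to be at most $\alpha$, with probability at least $1-\delta$. Hence $EN_T\ge(1-\alpha)(1-\delta)mT$ even in the null environment.

### 2.2 Two Benchmarks

**A constant defined by CUSUM rules.** Give an item the state $s=1$ after its first use. When it is reused and yields the statistic $X$, update the state to
$$s'=\max\{1,s\Lambda\},\qquad \Lambda=\exp(\mu X-\mu^2/2). \tag{2}$$
The rule $(r,h)$ retires the item if $s>h$. If $s\le h$, it reuses the item with probability $r$ and retires it otherwise. We consider the one-parameter family consisting of $h=1$, $0<r\le1$, followed by $r=1$, $h>1$.

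Write $E_u$ for expectation when the statistics are independent $N(u,1)$ variables. Let $a(s)$ and $d(s)$ be the expected numbers of further uses from state $s$ under $E_0$ and $E_\mu$. Then
$$a(s)=r1_{\{s\le h\}}\{1+E_0a(s')\},\qquad d(s)=r1_{\{s\le h\}}\{1+E_\mu d(s')\}. \tag{3}$$
Both functions are bounded. Since (2) is monotone in $s$ and $X$, they are nonincreasing and $d\le a$. Along the family, $A=a(1)$ and $D=d(1)$ increase continuously from $0$ to $\infty$, because the state has no atoms above $1$. We index the rules by $A$ and define
$$\ell(A)=\frac{\alpha(1+A)}{(1-\alpha)D+\alpha A},\qquad \kappa=\inf_{A>0}\ell(A). \tag{4}$$

**Proposition 1.** *We have $\alpha\le\kappa<1$. Let $v=2\Phi(\mu/2)-1$, where $\Phi$ is the standard normal distribution function. If $(1+v)^2\le8(1-\alpha)v$, then*
$$\kappa=\alpha\left(\sqrt{1-\alpha v}+\sqrt{(1-\alpha)v}\right)^2.$$

The condition holds, for example, whenever $\alpha\le0.05$ and $\mu\ge0.5$.

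**The oracle replacement rate.** Let $G$ be a distribution on $\{1,2,\ldots,\infty\}\times[\mu,\bar\mu]$. In *model $G$*, the unobserved pairs $(\gamma_k,\mu_k)$ are independent draws from $G$. Item $k$ changes immediately after its $\gamma_k$th use, its post-change mean is $\mu_k$, and all noise is independent. We call $G$ *geometric* if $\gamma_k$ is independent of $\mu_k$ and $P(\gamma_k=i)=\rho(1-\rho)^{i-1}$ for some $\rho\in(0,1)$.

A *retirement rule* is a randomized stopping time $\sigma\ge1$ of an item's own statistics, giving its total number of uses. Define
$$c(G)=\inf\left\{1/E\sigma:\ \sigma\text{ is bounded and }E(\sigma-\gamma)^+\le\alpha E\sigma\right\}. \tag{5}$$

### 2.3 Main Results

Put $C=2(1-\alpha)/(\alpha\mu^2)$.

**Theorem 1.** *Under the model of Section 2.1, for all $\alpha,\delta,\eta\in(0,1)$ there are an $(\alpha,\delta)$-safe procedure and a constant $K=K(\alpha,\delta,\eta,m,\Delta,\mu,\bar\mu)$ with the following properties.*

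*(a) In every environment, with probability at least $1-\delta$,*
$$N_T\le(1+\eta)\frac{L_T}{\kappa}+K\log(2T)\quad\text{for all }T.$$

*(b) In the null environment, with probability at least $1-\delta$,*
$$N_T\le(1+\eta)C\log T+K\quad\text{for all }T.$$

*(c) In every geometric model $G$, $\ \limsup_T N_T/(mT)\le c(G)$ almost surely.*

**Theorem 2.** *Under the same model, let $\alpha,\delta,\eta\in(0,1)$.*

*(a) There is an environment in which every $(\alpha,\delta)$-safe procedure satisfies, with probability at least $1-\delta$,*
$$\liminf_T\frac{N_T}{T}>0\quad\text{and}\quad\liminf_T\frac{N_T}{L_T}\ge\frac{1-\eta}{\kappa}.$$

*(b) In the null environment, every $(\alpha,\delta)$-safe procedure satisfies*
$$\limsup_T P\{N_T\le(1-\eta)C\log T\}\le\delta.$$

*(c) In any model $G$, every procedure with $ER_t\le\alpha$ for all $t$ satisfies $EN_T\ge mT\,c(G)$, even if it knows $G$.*

The constants $\kappa$ and $C$ do not depend on $m$, $\Delta$, $\bar\mu$ or $\delta$. For $\alpha=0.01$ and $\mu=1.5$, each leak costs about $33.3$ items in the worst case, and the leading cost without leaks is $88\log T$ items.

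**Remark 2 (False detections).** Chen, Lee and Li (2020) observed high false discovery proportions in several of their simulations. Theorem 2(a) shows that these are unavoidable in the worst case. Any safe procedure that keeps $o(T)$ items in service can be forced to make the long-run share of pre-change items among its retirements at least $1-\kappa/(1-\eta)$. More examinees do not remove the problem, since for $\alpha<1/2$ the constant $\kappa$ tends only to $4\alpha(1-\alpha)$ as $\mu\to\infty$.

## 3 Proposed Procedure

The procedure combines three algorithms, one for each part of Theorem 1. Algorithms 1 and 3 fill a single position of the form, which we call a *lane*. The $m$ lanes use disjoint supplies of items, so $R_t$ is the average of their risks. In statements about one lane, $N_T$ and $L_T$ count only the items of that lane. Throughout, $\delta'\in(0,1)$ is an error probability, and $K$ denotes constants that depend neither on time nor on the environment.

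### 3.1 Tracking the Proportion of Post-Change Items

**Lemma 1.** *For each $\varepsilon\in(0,1)$ there are $B\ge1$ and a function $\chi$ with $|\chi|\le B$ such that $|E_u\chi(X)-1_{\{u\ne0\}}|\le\varepsilon$ for all $u\in\{0\}\cup[\mu,\bar\mu]$.*

Consider a set $V$ of items that a lane processes in *steps*. A step makes at most one administration. It also removes at most one item from $V$, possibly replacing it by a fresh one.

At step $i$, a uniformly drawn item of $V$ is administered with probability $p_i\ge p>0$, where $p_i$ is determined by the observed past. Items of $V$ are not administered in any other way while $V$ is being processed. Put $Y_i=\chi(X)/p_i$ if such an item is administered and yields $X$, and put $Y_i=0$ otherwise. For a window length $n$, set $U_i=1$ for $i\le n$ and
$$U_i=\min\Big\{1,\ 3\varepsilon+\frac1n\sum_{l=i-n}^{i-1}Y_l\Big\},\qquad i>n. \tag{6}$$
Let $x_i$ be the proportion of post-change items in $V$ at the start of step $i$.

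**Lemma 2.** *Suppose that $|V|\ge b:=\lceil(2n+\Delta)/\varepsilon\rceil$ whenever some $U_i$ is computed. In every environment, the probability that*
$$x_i\le U_i\le x_i+6\varepsilon \tag{7}$$
*fails for some $i>n$ is at most $2\exp\{-n\varepsilon^2p^2/(2B^2)\}$ times the expected number of steps.*

Thus the lane's risk is at most $\alpha$ if it draws from $V$ when $U_i\le\alpha$. When $U_i>\alpha$, the same is true if it draws from $V$ with probability $\alpha/U_i$ and uses a fresh item otherwise.

### 3.2 When Leakage is Adversarial

Dilution consumes fresh items, and discarding them after one use would be wasteful. We treat the items used to dilute one set as its next *generation*. Each generation is given a slightly stricter CUSUM rule than the one before.

Fix an integer $J$ such that $\zeta=1/J$ satisfies $3\zeta<\kappa$. For $j=1,\ldots,J$, choose the rule $(r_j,h_j)$ whose run lengths satisfy
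$$w_j:=\frac{\alpha}{(1-\alpha)D_j+\alpha A_j}=\frac jJ.$$
Put $p=\alpha\min_jr_j$, $\bar A=\max_jA_j$ and $\varepsilon=\zeta\alpha p/(14\bar A)$, and take $\chi$ and $B$ from Lemma 1.

Divide the algorithm's administrations into epochs $l=1,2,\ldots$ of lengths $H_l=2^{2^l}$. In epoch $l$, use
$$y=\log\frac{4H_l2^l}{p\delta'},\qquad n=\Big\lceil\frac{2B^2y}{\varepsilon^2p^2}\Big\rceil,\qquad q_1=\lceil J^2(n+b+y/\varepsilon)\rceil,$$
with $b$ as in Lemma 2.

> **Algorithm 1 (Retirement by generations).** Repeat the following *episode*. When an epoch ends, abandon the current episode and start a new one.
>
> 1. Administer $q_1$ fresh items. They form generation 1.
> 2. For $j=1,\ldots,J$, let $V$ be generation $j$, with all states equal to 1, and restart (6). While $|V|\ge b$, compute $U=U_i$ and perform one step.
>    - *Passive step* ($U\le\alpha$). Administer a uniform item of $V$, without updating its state.
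>    - *Active step* ($U>\alpha$). Propose a uniform item of $V$ with probability $\alpha/U$, and a fresh item otherwise. Administer the proposed item with probability $r_j$. A fresh item that is administered joins generation $j+1$. An item of $V$ that is proposed but not administered is retired. An item of $V$ that is administered is updated by (2), and is retired if its new state exceeds $h_j$.
>
>    When $|V|<b$, retire what remains of $V$.
> 3. Retire generation $J+1$.

A step without an administration takes no time. The coin with probability $r_j$ is tossed before the proposal, so that an administration in an active step has risk $\alpha x_i/U_i$. In (6), $p_i=1$ at passive steps and $p_i=r_j\alpha/U_i$ at active steps.

**Proposition 2.** *In every environment, with probability at least $1-\delta'$, Algorithm 1 keeps the lane's risk at most $\alpha$ and satisfies*
$$L_T\ge(\kappa-3\zeta)N_T-K\log(2T)\quad\text{for all }T.$$
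*This remains true, for its own administrations and items, if it is paused from time to time while the lane administers other items.*

The proof shows that a generation of size $q_j$ followed by one of size $q_{j+1}$ must contain at least about $w_j(A_jq_j+q_{j+1})$ leaks. Each item therefore accounts for $w_{j-1}$ leaks when it is introduced and $w_jA_j$ leaks while it is in service. The sum is close to $\ell(A_j)\ge\kappa$.

### 3.3 When No Item Changes

Algorithm 1 uses $O(\log T)$ items when nothing leaks, but with a large constant. To attain $C$, we devote nearly the whole risk allowance to repeated examination of a few randomly chosen items. The next algorithm assembles entire forms. It has its own parameters $\varepsilon<\min(\alpha,\mu)/2$, $n_0\ge m$ and $c_0>0$, and we put $\beta=\alpha-\varepsilon$.

> **Algorithm 2 (Audit cycles).** Start with a pool $S$ of $n_0$ fresh items, and repeat the following *cycle*.
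>
> 1. Sample $n_0$ items from $S$ uniformly without replacement. A sampled item is *open* until the sum of its first $i$ statistics in this cycle falls below $(\mu-\varepsilon)i-c_0$ for some $i$. An item of $S$ is *eligible* if it is not in the sample and has not been administered in this cycle or the previous one.
> 2. Before each administration, add fresh items to $S$ until at least $\varepsilon|S|+m(\Delta+1)/\varepsilon$ items are eligible.
> 3. Draw $u\in\{\lfloor\beta m\rfloor,\lceil\beta m\rceil\}$ with mean $\beta m$. Administer the $u$ open items with the smallest labels and a uniform sample of $m-u$ eligible items.
> 4. After the $i$th administration of the cycle, end the cycle if fewer than $m$ items are open, or if the total number of uses of sampled items is below $(\beta-\varepsilon)mi-c_0$. Otherwise return to step 2.

**Proposition 3.** *For every $\eta>0$, the parameters and a constant $K_0$ can be chosen so that Algorithm 2 is $(\alpha,\delta')$-safe and, in the null environment, with probability at least $1-\delta'$, its pool at every time $t$ satisfies*
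$$|S|\le(1+\eta)C\log t+K_0. \tag{8}$$

### 3.4 When the Change Point Model is Unknown

Dilution makes any retirement rule safe, so rules can be compared by their observed costs alone.

Consider bounded rules for which the probability of stopping after the $i$th use is a rational-valued step function of the first $i$ statistics, constant on the cells of a finite rational grid. Require this probability to be positive for $i=1$. These rules form a countable list $\sigma_1,\sigma_2,\ldots$.

For large $j$, put $T_j=\lceil j^{1/2}\rceil$ and $n_j=\lceil j^{1/8}\rceil$. Let $\varepsilon_j\to0$ so slowly that the corresponding bounds in Lemma 1 satisfy $B_j/\varepsilon_j\le j^{1/32}$. Then $b_j=\lceil(2n_j+\Delta)/\varepsilon_j\rceil$ tends to infinity and is $o(T_j)$.

> **Algorithm 3 (Learning stage $j$).** A *run* of a rule $\sigma$ starts with a set $V$ of $b_j$ fresh items and lasts $T_j$ administrations. It computes $U$ by (6), with parameters $n_j$ and $\varepsilon_j$. If $U\le\alpha$, it administers a uniform item of $V$. If $U>\alpha$, it does so with probability $\alpha/U$, and otherwise uses a fresh item once. An item of $V$ is replaced by a fresh item when $\sigma$ retires it.
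>
> 1. Make $j$ runs of each of $\sigma_1,\ldots,\sigma_j$.
> 2. Make $j^3$ runs of the rule whose runs administered the fewest distinct items.

**Proposition 4.** *For sufficiently large $j_0$, running stages $j_0,j_0+1,\ldots$ keeps the lane's risk at most $\alpha$ with probability at least $1-\delta'$ in every environment. In every model $G$, geometric or not, it satisfies $\limsup_TN_T/T\le c(G)$ almost surely.*

In particular, this covers item-specific geometric rates drawn independently from an unknown distribution.

### 3.5 The Combined Procedure

> **Algorithm 4 (Proposed procedure).** Run Algorithm 2 for as long as (8) holds. If (8) fails before some administration, retire its pool. From then on, do the following in each lane for $j=j_0,j_0+1,\ldots$.
>
> 1. Run stage $j$ of Algorithm 3.
> 2. Let $V$ be the set of all items administered in that stage. Perform $n_j$ steps, each administering a uniform item of $V$ with probability $\alpha$ and a fresh item otherwise. Compute $U_{n_j+1}$ by (6), with parameters $n_j$ and $\varepsilon_j$.
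> 3. The stage *passes* if $U_{n_j+1}\ge\kappa-\zeta$. If it fails, resume the lane's copy of Algorithm 1 until that copy has used $J$ further items for each item used in steps 1 and 2. Then pause it.

## 4 Concluding Remarks

When leakage follows exposure within a bounded delay, randomized assembly can control the actual proportion of leaked items at all times without a model for the change points. We have found the sharp leading cost per leak and the sharp leading cost in the absence of leaks. Both are compatible with oracle efficiency under the geometric model. Safety and the cost per leak also hold under arbitrary dependence among the statistics of a form. This is relevant to item response data, where the statistics share the same examinees.

The results have several limitations. The cost bounds are sharp only to first order. Our constants $K$ are very large, and Algorithm 3 searches a countable list, so the procedure establishes what is attainable and is not tuned for operational use. We take the statistics to be exactly normal, ignore content constraints on forms, and do not charge for calibrating fresh items. Nothing here shows that the posterior rule of Chen, Lee and Li (2020) is itself robust to dependence.

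Two questions remain open. The environment in Theorem 2(a) reacts to past monitoring statistics, and we do not know the cost per leak when it cannot see them. We also do not know whether Theorem 1(a) is compatible with oracle efficiency in every non-geometric model.

## Appendix: Proof of Theoretical Results

We use the following consequence of Ville's inequality. Suppose that the increments $\xi$ of a martingale started at zero vanish except at predictable steps, where $E(e^{\lambda\xi}\mid\text{past})\le e^{\lambda^2/2}$ for all $\lambda$. This covers conditionally standard normal increments and, by Hoeffding's lemma, increments confined to an interval of length 2. If $M$ counts those steps so far, then taking $\lambda=2\varepsilon$ gives
$$P\{\text{the martingale ever exceeds }\varepsilon M+y/(2\varepsilon)\}\le e^{-y}. \tag{9}$$

### A.1 Proof of Proposition 1

Since $D\le A$, we have $\ell(A)>\alpha$. Also $\ell(A)<1$ as soon as $(1-\alpha)D>\alpha$. Hence $\alpha\le\kappa<1$.

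For $h=1$, (3) gives $1/A=1/r-(1+v)/2$ and $1/D=1/r-(1-v)/2$. Thus $D=A/(1+vA)$ for $A\le A^\dagger:=2/(1-v)$. With $t=1/A+\alpha v$,
$$\ell(A)=\alpha\,\frac{(t+1-\alpha v)(t+(1-\alpha)v)}{t}.$$
The right side is minimized at $t^2=(1-\alpha v)(1-\alpha)v$, where it takes the value stated in the proposition. Call this value $\kappa_0$. The minimizer corresponds to some $A^\circ\in(0,A^\dagger]$ exactly when $t\ge(1-v)/2+\alpha v$. Squaring shows that this is the assumed condition. It remains to prove that no rule gives a smaller value.

Moustakides (1986) proved that the CUSUM rule minimizes Lorden's worst-case delay among stopping times with the same mean time to false alarm. For the CUSUM rule this delay is $D$. Comparing with the rule that stops at the first $X>y$ gives $D\le\bar D(A)$ for $A\ge A^\dagger$, where
$$A=1/\bar\Phi(y),\qquad \bar D(A)=1/\bar\Phi(y-\mu),\qquad y\ge\mu/2,\qquad \bar\Phi=1-\Phi.$$
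Extend $\bar D$ by $A/(1+vA)$ on $(0,A^\dagger]$. For $A\ge A^\dagger$ its slope is $e^{\mu y-\mu^2/2}\bar\Phi(y)^2/\bar\Phi(y-\mu)^2$. The two pieces have the same value and slope at $A^\dagger$.

We claim that $\bar D$ is concave. The logarithmic derivative of the slope with respect to $y$ is $\mu-2\{\omega(y)-\omega(y-\mu)\}$, where $\omega=\phi/\bar\Phi$ is the normal hazard function. This function is convex (Sampford, 1953). It therefore suffices to show that $\omega(u)-\omega(-u)\ge u$ for $u\ge0$, or equivalently that
$$g(u):=\phi(u)\{2\Phi(u)-1\}-u\Phi(u)\bar\Phi(u)\ge0.$$
We have $g''=\phi\,(2\Phi-1-4u\phi)$. The ratio $(2\Phi-1)/(u\phi)=2\int_0^1e^{u^2(1-t^2)/2}dt$ increases from 2 to infinity. So $g$ is first concave and then convex. Since $g(0)=g(\infty)=0$, it is nonnegative, which proves the claim.

The concave function $(1-\alpha)\bar D(A)+\alpha A-\alpha(1+A)/\kappa_0$ vanishes together with its derivative at $A^\circ$. It is therefore nonpositive everywhere, and $\ell(A)\ge\kappa_0$ for all $A$. ∎

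### A.2 Proof of Lemmas 1 and 2

Choose a polynomial $\sum_jc_ju^j$ within $\varepsilon/2$ of $1_{\{u\ne0\}}$ on the compact set $\{0\}\cup[\mu,\bar\mu]$. The probabilists' Hermite polynomials satisfy $E_u\mathrm{He}_j(X)=u^j$. Truncating $\sum_jc_j\mathrm{He}_j$ at a large level $B$ changes its expectation by at most $\varepsilon/2$, uniformly on that set. This proves Lemma 1.

For Lemma 2, let $i-n\le l<i$. An item of $V$ that changes between the starts of steps $l$ and $i$ was administered in one of the intervening steps or at one of the $\Delta$ preceding times. So the number of post-change items in $V$ rises by at most $n+\Delta$ and falls by at most $n$. The size of $V$ changes by at most $n$. Hence $|x_i-x_l|\le(2n+\Delta)/b\le\varepsilon$. Pauses in which other items are administered do not affect this count.

By Lemma 1, $E(Y_l\mid\text{past})$ is within $\varepsilon$ of $x_l$. Thus (7) holds unless the average of $Y_l-E(Y_l\mid\text{past})$ over the window exceeds $\varepsilon$ in absolute value. Set these differences to zero for steps that are not performed. Since $|Y_l|\le B/p$, the Azuma–Hoeffding inequality bounds this probability by $2\exp\{-n\varepsilon^2p^2/(2B^2)\}$, conditionally on step $i-n$ being performed. Summing over $i$ proves the lemma. ∎

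### A.3 Proof of Proposition 2

Fix an epoch and a generation $j$ of size $q_j$. Drop the index $j$ from its rule and from $w_j$. Let $L'$ be the current number of post-change items of this generation, retired or not. Let $q'$ be the current size of the next generation. Define
$$\Psi=wq'-L'+\sum_{k\in V}g_k,\qquad
g_k=\begin{cases}w(1-\alpha)d(s_k)/\alpha,&k\text{ post-change},\\-w\,a(s_k),&k\text{ pre-change}.\end{cases}$$
The definition of $w$ says that
$$w(1-\alpha)D/\alpha+wA=1. \tag{10}$$
Hence $|g_k|\le1$, and initially $\Psi=-wAq_j$, whichever items have already changed.

*Changes do not increase $\Psi$.* The change of an item of $V$ adds $-1+w(1-\alpha)d(s)/\alpha+wa(s)$, which is at most zero by (10) and monotonicity. The change of a retired item adds $-1$. A passive step affects $\Psi$ only through changes.

*Active steps.* Consider the increment of $\Psi$ in an active step, before any ensuing changes. It lies in $[-1,1]$.

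If a pre-change item of $V$ is proposed, the mean increment is $wr$, by (3). If a post-change item is proposed, it is at most $-wr(1-\alpha)/\alpha$. This follows from (3), because the item's mean is at least $\mu$ and $d$ is nonincreasing. If a fresh item is proposed, the mean increment is $wr$. With $x=x_i$, the conditional mean is therefore at most
$$\frac\alpha U\,wr\Big\{1-x-\frac{1-\alpha}{\alpha}x\Big\}+\Big(1-\frac\alpha U\Big)wr=wr\,\frac{U-x}{U}.$$
This is at most 1 in the first $n$ steps, and at most $6\varepsilon/\alpha$ afterwards whenever (7) holds.

Let $M$ be the number of active steps so far. By (9), outside an event of probability $e^{-y}$ and for as long as (7) holds,
$$\Psi\le-wAq_j+n+7\varepsilon M/\alpha+y/(2\varepsilon). \tag{11}$$

*The number of active steps.* The nonnegative quantity $\sum_{k\in V}a(s_k)/A$ starts at $q_j$ and moves only at active steps. Its increments lie in $[-1,1]$. By (3) and monotonicity, their conditional means are at most $-\alpha r/A\le-p/\bar A$. Since $\varepsilon\le p/(2\bar A)$, (9) shows that, outside another event of probability $e^{-y}$, at all times
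$$M\le\frac{2\bar A}{p}\Big(q_j+\frac y{2\varepsilon}\Big). \tag{12}$$

*One episode.* When $|V|$ first falls below $b$, we have $\Psi\ge wq_{j+1}-L'-b$. Combining this with (11), (12) and the choice of $\varepsilon$ gives
$$L'\ge w_jA_jq_j+w_jq_{j+1}-\zeta q_j-(n+b+y/\varepsilon). \tag{13}$$
This also holds if $q_j<b$, since then $q_{j+1}=0$ and $w_jA_j\le1$.

Put $w_0=0$. Then $w_jA_j+w_{j-1}=\ell(A_j)-\zeta\ge\kappa-\zeta$. Moreover $w_J=1$ and $J(n+b+y/\varepsilon)\le\zeta q_1$. Summing (13) over $j$ shows that a completed episode contains at least
$$(\kappa-3\zeta)\sum_{j=1}^{J+1}q_j$$
post-change items. Since $q'\le M$, (12) also shows that every episode, complete or not, uses at most $Ky$ items.

*All epochs.* Each step makes an administration with probability at least $p$, so the expected number of steps in epoch $l$ is at most $H_l/p$. At most $H_l$ generations perform a step. By Lemma 2, the probability that (7), (11) or (12) fails in epoch $l$ is at most $4H_le^{-y}/p=2^{-l}\delta'$.

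Outside these events the risk is at most $\alpha$. Each epoch contains at most one incomplete episode, and $y\le K2^l$ in epoch $l$. If epoch $l\ge2$ has begun by time $T$, then $2^{l-1}\le\log_2T$. Thus incomplete episodes use at most $K\log(2T)$ items in total. Pauses affect none of these arguments. ∎

### A.4 Proof of Proposition 3

*Safety.* Call a cycle *bad* if more than $\varepsilon^2|S|$ items are post-change when it begins. The first cycle is not bad.

Consider the first cycle, or a cycle whose predecessor is not bad. An eligible post-change item was either post-change at the start of the predecessor or administered at one of the $\Delta$ times before that start. There are at most $\varepsilon^2|S|+m\Delta$ such items, which is at most a fraction $\varepsilon$ of the eligible items. Hence $R_t\le\beta+\varepsilon=\alpha$ throughout the cycle.

It therefore suffices that the first bad cycle, if there is one, ends with conditional probability at most $\delta'$. By Hoeffding's inequality for sampling without replacement, we can choose $n_0$ so that its sample contains at least $m$ post-change items with probability at least $1-\delta'/2$. Fix $m$ such items. By (9), each of them ever closes with probability at most $e^{-2\varepsilon c_0}$. The second stopping condition in step 4 is ever met with probability at most $e^{-2\varepsilon c_0}$, again by (9). It is enough to choose $c_0$ with $(m+1)e^{-2\varepsilon c_0}\le\delta'/2$.

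*Cost.* In the null environment, the statistics of each sampled item in each cycle can be read from a separate sequence of independent $N(0,1)$ variables. The number $\nu$ of terms needed to close the item satisfies
$$P(\nu>i)\le\exp\{(\mu-\varepsilon)c_0-i(\mu-\varepsilon)^2/2\}.$$
So $Ee^{I\nu}<\infty$ for $I=(\mu-2\varepsilon)^2/2$.

Let $M_j$ be the total number of uses of sampled items in cycle $j$, with $M_0=0$. Then $M_{j-1}+M_j$ is at most a sum of $2n_0$ independent copies of $\nu$. Markov's inequality and a union bound give, with probability at least $1-\delta'$,
$$M_{j-1}+M_j\le(1+\varepsilon)I^{-1}\log j+K\quad\text{for all }j.$$

If cycle $j$ has $i$ administrations, step 4 implies $M_j\ge(\beta-\varepsilon)m(i-1)-c_0$. The cycle thus uses $mi-M_j\le\{(\alpha-2\varepsilon)^{-1}-1\}M_j+K$ other items. Consequently, at most
$$\{(\alpha-2\varepsilon)^{-1}-1\}(M_{j-1}+M_j)+K$$
items are ineligible at any time in cycle $j$.

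An item is added only when $(1-\varepsilon)|S|$ is less than the number of ineligible items plus $m(\Delta+1)/\varepsilon$. At most $t$ cycles have begun by time $t$. Therefore
$$|S|\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{1-\alpha+2\varepsilon}{\alpha-2\varepsilon}\cdot\frac{2\log t}{(\mu-2\varepsilon)^2}+K.$$
Choosing $\varepsilon$ small, and then $n_0$, $c_0$ and $K_0$, gives (8). ∎

### A.5 Proof of Proposition 4

Stage $j$ has at most $2j^3T_j$ steps. By Lemma 2 with $p=\alpha$, the probability that (7) fails in this stage is at most $4j^3T_j\exp(-\alpha^2j^{1/16}/2)$. These bounds are summable, which gives safety for large $j_0$.

Fix $G$ and $\eta>0$. We first show that some rule $\sigma$ in the list satisfies
$$x^*:=E(\sigma-\gamma)^+/E\sigma<\alpha,\qquad 1/E\sigma\le c(G)+\eta.$$
Take a nearly optimal rule in (5), and with a small probability retire the item after one use instead. This makes the constraint strict. Then approximate the finitely many stopping probabilities in $L^1$ by rational step functions. If the two rules use the same uniform random numbers, they differ with probability at most the sum of the $L^1$ errors. As the rules are bounded, both expectations are approximated.

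Consider a run of this $\sigma$ in stage $j$. Index the evolution of $V$ by the number of draws from it, continuing the process beyond the end of the run if necessary. Each of the $b_j$ positions of $V$ carries an independent renewal sequence of items, and each draw advances a uniformly chosen position.

The renewal distribution is aperiodic, because $P(\sigma=1)>0$. By the renewal theorem, the probability that the $i$th use in a position is post-change tends to $x^*$. The probability that it is a first use tends to $1/E\sigma$.

Before draw $l$, the number of earlier draws of a position is binomial with parameters $l-1$ and $1/b_j$. It tends to infinity in probability, uniformly over $l\ge(b_jT_j)^{1/2}$. Given these numbers, the positions are independent. Hence, uniformly over such $l$, the post-change proportion $x^{(l)}$ in $V$ before draw $l$ tends to $x^*$ in probability. Likewise, draw $l$ is a first use with probability tending to $1/E\sigma$.

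After the first $n_j$ steps, dilution while waiting for draw $l$ requires either a failure of (7) or $x^{(l)}>\alpha-6\varepsilon_j$. The conditional mean waiting time is at most $1/\alpha$. So the expected number of diluting items is at most
$$n_j+\frac1\alpha\sum_{l\le T_j}P\{x^{(l)}>\alpha-6\varepsilon_j\}+o(1)=o(T_j).$$
The expected number of items per administration in a run of $\sigma$ is thus at most $c(G)+\eta+o(1)$.

For any rule, the costs per administration of its runs in a stage are independent, identically distributed and lie in $[0,1]$. Apply Hoeffding's inequality and the Borel–Cantelli lemma. Almost surely, for all large $j$, the $j$ averages in step 1 and the average in step 2 are within $\eta$ of their means.

Step 1 takes a fraction $1/(j+1)$ of the stage. So stage $j$ uses at most $c(G)+4\eta+o(1)$ items per administration. The length of a stage is negligible relative to the total length of its predecessors, and $\eta$ is arbitrary. This proves the proposition. ∎

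### A.6 Proof of Theorem 1

Use Algorithm 4 with $\delta'=\delta/(2m+1)$. Choose $J$ so that $(\kappa-3\zeta)(1-2\zeta)\ge\kappa/(1+\eta)$. Choose $j_0$ so that $b_j\le j^3$ and $6\varepsilon_j+n_j/j^3\le\zeta$ for all $j\ge j_0$. Increase $j_0$ until, in each lane, (7) holds throughout steps 1 and 2 of all stages with probability at least $1-\delta'$. This is possible by the summable bound in Section A.5. Lemma 2 applies to step 2 because stage $j$ uses at least $j^3$ items.

Safety follows by a union bound with Propositions 2 and 3. Part (b) follows from Proposition 3.

*Part (a).* By construction, Algorithm 2 contributes at most $K\log(2T)$ items. Consider one lane, on the event that (7) and the conclusion of Proposition 2 hold. Count the items of step 2 as part of their stage.

If stage $j$ passes, at least $(\kappa-\zeta-6\varepsilon_j)|V|\ge(\kappa-2\zeta)(|V|+n_j)$ of its items are post-change. Let $N'$ count the items used by passed stages and by Algorithm 1. Then
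$$L_T\ge(\kappa-3\zeta)N'-K\log(2T).$$
Failed stages whose step 3 has finished account for at most $\zeta N_T$ items. The only other stage is the latest one, say $j$. It uses $O(j^{7/2})$ items, whereas its predecessors used at least $\sum_{j_0\le i<j}i^3$. It therefore uses at most $\zeta N_T+K$ items. Hence $N'\ge(1-2\zeta)N_T-K$. Summing over the lanes proves (a).

*Part (c).* We first show that a geometric model satisfies
$$c(G)\le\rho(1-\alpha)/\kappa. \tag{14}$$
Let $\sigma$ be the total number of uses under the CUSUM rule with index $A$, and put $Q=P(\gamma\le\sigma)$. Since $d\le D$, we have $E(\sigma-\gamma)^+\le DQ$. If the item never changed, it would have $1+A$ uses on average. Since $a\le A$, the uses after the $\gamma$th contribute at most $AQ$ to that average. Thus $E\min(\sigma,\gamma)\ge1+A(1-Q)$.

The quantity
$$E(\sigma-\gamma)^+-\alpha E\sigma=(1-\alpha)E(\sigma-\gamma)^+-\alpha E\min(\sigma,\gamma)$$
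is continuous in $A$, by dominated convergence. It tends to $-\alpha$ as $A\to0$ and to infinity as $A\to\infty$. At a zero, the two bounds above give $(1-\alpha)DQ\ge\alpha\{1+A(1-Q)\}$, that is, $Q\ge\ell(A)\ge\kappa$.

By the memoryless property, $Q=\rho E\min(\sigma,\gamma)=\rho(1-\alpha)E\sigma$ at this zero. Mixing $\sigma$ with retirement after one use and then truncating shows that $c(G)\le1/E\sigma$. This proves (14).

If Algorithm 2 is never abandoned, or if step 3 never finishes in a lane, the corresponding cost is $o(T)$. Otherwise the lane runs infinitely many stages. Let $T_j'$ be the number of administrations in step 1 of stage $j$.

Almost surely, the risk is at most $\alpha$ throughout all large stages. Each pre-change use is followed by a change with probability $\rho$, given the past statistics and changes. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, stage $j$ produces at least $\{\rho(1-\alpha)-o(1)\}T_j'$ changes. By Section A.5, it uses at most $\{c(G)+o(1)\}T_j'$ items.

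It follows from (14) that the post-change proportion in step 2 is at least $\kappa-o(1)$. By (7), all large stages pass. Algorithm 1 is then used only finitely often, and step 2 has negligible cost, so Proposition 4 gives (c). ∎

### A.7 Proof of Theorem 2

Fix a CUSUM rule $(r,h)$. For a function $g$ on $[1,\infty)$, put $\mathcal Pg(s)=E_0g(s')$. Let $\langle g\rangle$ be the $E_0$-expected sum of $g(s)$ over the reuses made by the rule from state 1, where $s$ is the state before each reuse. Thus $\langle1\rangle=A$. Put
$$f(s)=E_0(1-s\Lambda)^+,\qquad F=\langle f\rangle.$$
The following facts are essentially those of Moustakides (1986). We prove them in the form needed.

**Lemma 3.** *(i) $\langle s\rangle=D(1+F)$.*

*(ii) If $g$ is continuous and nonincreasing, there are a number $\lambda\in[g(h),\langle g\rangle/A]$ and a bounded function $H\ge0$ such that $g-\lambda\le H-\mathcal PH$ and $H(1)=\langle g\rangle-\lambda A$.*

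*Proof.* We have $E_\mu d(s')=E_0\{\Lambda d(s')\}$ and $s\Lambda=s'-(1-s\Lambda)^+$. Also $s'=1$ when $s\Lambda<1$. Hence (3) gives
$$s\,d(s)=r1_{\{s\le h\}}\big[s-Df(s)+E_0\{s'd(s')\}\big].$$
Iterating from $s=1$ yields $D=\langle s\rangle-DF$, which is (i).

For (ii) with $h=1$, take $\lambda=g(1)$ and $H=0$. For $h>1$, let $H(s)$ be the $E_0$-expected sum of $g-\lambda$ over the reuses from state $s$, and choose $\lambda$ so that $H(h)=0$. Then $\lambda$ is an average of values of $g$ on $[1,h]$, so $\lambda\ge g(h)$. The function $H$ is bounded and vanishes above $h$.

Run two chains from $s\le\tilde s\le h$ on the same data, until the first time $\varsigma$ at which the upper one exceeds $h$. The chains remain ordered, so
$$H(s)\ge H(\tilde s)+E_0H(s_\varsigma).$$
Take $\tilde s=h$. Both chains exit at once if the first $\Lambda$ exceeds $h$. Thus the negative part of $H$ satisfies $\sup H^-\le P_0(\Lambda\le h)\sup H^-$, so $H\ge0$. The display now shows that $H$ is nonincreasing. The inequality $H(1)\ge0$ gives $\lambda\le\langle g\rangle/A$.

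For $s\le h$ we have $H-\mathcal PH=g-\lambda$. For $s>h$,
$$g(s)-\lambda+\mathcal PH(s)\le g(h)-\lambda+\mathcal PH(h)=0=H(s).\qquad∎$$

**Part (a).** Choose the rule so that $\ell=\ell(A)<1$ and $\ell\le\kappa/(1-\eta)$. Define $z$ and $x$ by
$$z(1+F)=\frac\ell{1-\ell}=\frac{\alpha(1+A)}{(1-\alpha)D-\alpha},\qquad x=\frac z{1+z}. \tag{15}$$

*The environment.* Use independent noise and the post-change mean $\mu$. Keep the state (2) for every used item, updating it at each reuse. Following Ritov (1990), change an item with probability $x$ after its first use. After a reuse from state $s$, change a pre-change item with probability $x(1-s\Lambda)^+$.

The procedure's choices depend only on what it observes, so the likelihood factorizes over items. Their statuses are therefore independent given its information. We claim that a used item in state $s$ has posterior odds $zs$ of being post-change. This is true after its first use. A reuse turns the odds $zs$ into
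$$\frac{zs\Lambda+x(1-s\Lambda)^+}{1-x(1-s\Lambda)^+}=zs',$$
which proves the claim. Write $W=zs/(1+zs)$ and define
$$\nu(g)=\sum_{\text{reuses up to time }T}(1-W)g(s),$$
with $s$ and $W$ evaluated before each reuse. Put $N_T^0=N_T-L_T$. All $o(T)$ terms below hold almost surely.

*A conservation law.* Let $H$ be bounded, and consider the sum of $(1-W)H(s)$ over all used items. A first use adds $(1-x)H(1)$ to it. Given the procedure's information, a reuse has mean increment
$$(1-W)\{\mathcal PH(s)-H(s)-xf(s)H(1)\}.$$
By the strong law for martingales, the sum at time $T$ equals
$$\{(1-x)N_T-x\nu(f)\}H(1)+\nu(\mathcal PH-H)+o(T). \tag{16}$$
For $H=1$, the sum also equals $N_T^0+o(T)$. This follows from conditional independence, Hoeffding's inequality and the Borel–Cantelli lemma. Hence the expression in braces is $N_T^0+o(T)$, or equivalently
$$N_T=(1+z)N_T^0+z\nu(f)+o(T). \tag{17}$$
For $H\ge0$, (16) now gives $\nu(H-\mathcal PH)\le N_T^0H(1)+o(T)$. With $g$ and $\lambda$ as in Lemma 3(ii), we obtain
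$$\nu(g)-N_T^0\langle g\rangle\le\lambda\{\nu(1)-AN_T^0\}+o(T). \tag{18}$$

*The consequence of safety.* Summed over reuses, $X-\mu\theta$ and $X-\mu W$ give martingales in the full filtration and in the procedure's filtration, respectively. Their increments have bounded second moments. So the number of post-change uses is $\sum W+o(T)=\nu(zs)+o(T)$. This number also equals $m\sum_{t\le T}R_t+o(T)$.

From now on, work on the event that $R_t\le\alpha$ for all $t$. Then
$$\nu(zs)\le\alpha mT+o(T),\qquad mT=N_T+\nu(1)+\nu(zs). \tag{19}$$
Define the increasing function $\psi(s)=(1-\alpha)zs-\alpha-\alpha zf(s)$. Equations (17) and (19) give $\nu(\psi)\le\alpha(1+z)N_T^0+o(T)$. By Lemma 3(i) and (15),
$$\langle\psi\rangle=z(1+F)\{(1-\alpha)D-\alpha\}-\alpha A+\alpha z=\alpha(1+z).$$

Apply (18) to $g=-\psi$. Its left side is at least $-o(T)$, and $\lambda\le-\langle\psi\rangle/A<0$. Hence
$$\nu(1)\le AN_T^0+o(T). \tag{20}$$
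Next apply (18) to $g=f$, for which $\lambda\ge f(h)>0$. Together with (20), it gives $\nu(f)\le FN_T^0+o(T)$. By (15) and (17), $N_T\le N_T^0/(1-\ell)+o(T)$. That is,
$$L_T\le\ell N_T+o(T).$$
Finally, (19) and (20) imply $(1-\alpha)mT\le(1+A)N_T+o(T)$. These two inequalities prove (a).

**Part (b).** Let $P$ be the law in the null environment. Put $I=\mu^2/2$, $y=(1-\eta)C\log T$ and
$$n=\left\lfloor\frac{(1-\varepsilon)\log T}{(\alpha+2\varepsilon)mI}\right\rfloor.$$
Choose $\varepsilon>0$ so small that $(1-\alpha-\varepsilon)mn>y$ for large $T$. The events $\mathcal E_j=\{N_{(j-1)n}\le y<N_{jn}\}$ are disjoint. Hence some $j\le\lfloor T/n\rfloor$ has $P(\mathcal E_j)\le1/\lfloor T/n\rfloor$.

Consider the environment that agrees with the null environment up to time $(j-1)n$. From then on, it changes every item immediately after use, with mean $\mu$ and independent noise. Let $Q$ be its law, and let $M$ be the number of post-change uses in the next $n$ administrations. These administrations contain exactly $mn-M$ distinct items. Safety and the Azuma–Hoeffding inequality give
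$$Q\{M\le(\alpha+\varepsilon)mn\}\ge1-\delta-o(1).$$

On the procedure's history up to time $jn$, we have $\log(dQ/dP)=IM+\mu\sum Z_{kt}$, where the sum is over those $M$ uses. Under $Q$, this sum has second moment at most $mn$. So, with $Q$-probability at least $1-\delta-o(1)$, both $N_{jn}>y$ and $dQ/dP\le T^{1-\varepsilon}$ hold. Consequently,
$$P(N_T\le y)\le P(N_{(j-1)n}\le y)=Q(N_{(j-1)n}\le y)\le\delta+o(1)+T^{1-\varepsilon}P(\mathcal E_j).$$
The last term tends to zero, which proves (b).

**Part (c).** Generate each item's sequence of statistics in advance, and let $\sigma^{(k)}\le T$ be the number of uses of item $k$ up to time $T$. Regard the procedure's random numbers and the variables of all other items as external randomization for item $k$. Then $\sigma^{(k)}$ is a randomized stopping time of that item's statistics. The event $\{\sigma^{(k)}\ge1\}$ depends only on the external randomization.

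Choose $k$ with probability $P(\sigma^{(k)}\ge1)/EN_T$, and draw the external randomization conditionally on $\sigma^{(k)}\ge1$. This defines a bounded retirement rule $\sigma$ with
$$E\sigma=\frac{mT}{EN_T},\qquad E(\sigma-\gamma)^+=\frac{m\sum_{t\le T}ER_t}{EN_T}\le\alpha E\sigma.$$
By (5), $c(G)\le EN_T/(mT)$. ∎
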